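# Private Resampling of Exponential Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that a network drawn from an exponential random graph model can be replaced by a differentially private synthetic network that is, up to a few edited edges, an exact sample from the same model with the same unknown parameters. The algorithm sees a single network. When the statistics of the model have bounded sensitivity, the expected number of edits does not grow with the size of the network.

The result holds for every exponential family on a finite data space, however dependent the entries of the data are. For $K$ statistics of sensitivity $\Lambda$, pure $\epsilon$-differential privacy costs $O_K((1+\Lambda/\epsilon)^{K/2}/\epsilon)$ edits. This gives edge privacy for all dense subgraph-count models, including those at phase transitions, and node privacy for bounded-degree models.

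The general algorithm is not efficient. For dense subgraph-count models, we also give a polynomial-time private summary from which a synthetic network can be generated using any sampler for the model. For star and triangle models with arbitrary parameters, and for arbitrary subgraphs with nonnegative interactions, no edits are needed: the synthetic network converges to the true model in total variation.

Finally, we prove that the exponent $K/2+1$ of $1/\epsilon$ in the general bound is optimal for every $K$.

## 1. INTRODUCTION

Researchers who study a confidential network seldom want a single number. They fit a model, compute standard errors, check the fit on other statistics, and then ask questions that the data curator did not foresee. Answering each request with differential privacy [12] uses up the privacy budget. It would be much better to publish one private graph on which every analysis behaves as it does on real data.

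We study this goal for *exponential random graph models* (ERGMs), in which a graph $G$ has probability
$$P_\theta(G)\propto\mu(G)\,e^{\theta\cdot T(G)}.$$
Here $T$ is a vector of $K$ statistics, such as counts of edges, $k$-stars and $k$-triangles, and $\theta$ is unknown. A *private resampler* receives one graph $G\sim P_\theta$ and outputs a graph $Y$. It must be private on all inputs. Its error is the expected number of edits separating $Y$ from a graph $G'$ whose distribution is exactly $P_\theta$. The graph $G'$ is generally far from the input $G$, as privacy requires.

**Importance of resampling.** One bound on this error controls all statistics at once. Suppose the error is $r$. Then every statistic $f$, with values in any normed space, satisfies $\mathbb E\|f(Y)-f(G')\|\le r\cdot GS_f$, where $GS_f$ is its global sensitivity. Moreover, with probability $1-\eta$, simultaneously for all $f$, the difference is at most $r/\eta$ times the local sensitivity of $f$ at distance $r/\eta$ from $G'$. Any test or estimator that tolerates a few erroneous edges therefore keeps its guarantees when it is run on $Y$. The number of analyses plays no role.

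**Previous Work.** Karwa, Raskhodnikova, Smith and Yaroslavtsev [18] ("KRSY") released $k$-star and $k$-triangle counts with noise close to their local sensitivity, motivated by the role of these counts as sufficient statistics of ERGMs. Their methods treat statistics one by one. They asked about releasing many statistics, about synthetic data, and about node privacy.

Lu and Miklau [21] fitted ERGMs to noisy statistics, Karwa, Krivitsky and Slavković [17] fitted them to randomized responses, and Hod *et al.* [15] generated synthetic contact networks from privately fitted models. These works evaluate the resulting inference empirically. Sharp guarantees are known for models with independent edges, such as the $\beta$-model [19] and $G(n,p)$ [6].

The closest result to ours concerns independent records. Smith [25] gave asymptotically efficient private estimators for regular parametric models. Awan and Cai [3] showed that sampling from the fitted model doubles the variance of efficient estimators. Already for $G(n,p)$, this amounts to an error of order $n$ edges. They also showed that, for regular i.i.d. models, sampling *conditionally* on an efficient estimate recovers the true distribution in the limit. Their argument relies on classical likelihood asymptotics. These are unavailable for general ERGMs, which have phase transitions and nearly collinear statistics, and whose typical graphs are not understood for many parameter values [9]. We know of no earlier resampling guarantee for a single network with dependent edges.

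### 1.1 Our Contributions

**Algorithms.** We give two resamplers. Both satisfy pure differential privacy.

▷ Every $K$-parameter exponential family of sensitivity $\Lambda$ has a private resampler with error $O_K((1+\Lambda/\epsilon)^{K/2}/\epsilon)$ (Theorem 3.1). The base measure $\mu$ and the neighbor relation are arbitrary. There is no assumption of independence, mixing or identifiability, and the size of the data does not enter the bound.

▷ For dense subgraph-count models, we give an explicit summary that is computable in polynomial time (Theorem 4.1). With probability $1-O(\eta)$, the graph generated from it is within $\mathrm{poly}(1/(\epsilon\eta))$ edges of a true sample. The algorithm extends the KRSY idea of privately releasing the local sensitivity, which here becomes a matrix. The analysis rests on an inequality that bounds higher-order sensitivities by first-order ones, on average, at all parameter values.

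**Models That Need No Edits.** For two large classes, the output of the explicit algorithm is within $o(1)$ of $P_\theta$ in total variation, uniformly in $\theta$ (Theorem B.1). The first consists of the star and triangle models of Frank and Strauss [13], with parameters of either sign. The second consists of all subgraph-count models with nonnegative interactions. In these models edge privacy is asymptotically free for every statistical problem with bounded loss.

**Lower Bound.** For every $K$, some family on graphs with $\Lambda=1$ requires $\Omega_K(\epsilon^{-K/2-1})$ edits (Theorem A.1). This matches Theorem 3.1.

### 1.2 Discussion

Our results have several limits. The general resampler comes from the minimax theorem, and we make no claim about its running time. The explicit summary is efficient, but turning it into a graph requires samples from the model at known parameters. Markov chains supply these in some regimes [5]. The distributional guarantees assume that the model is correct, although privacy does not. Finally, our bounds do not give useful node privacy for dense models, and the family in our lower bound is not a subgraph-count model.

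**Other Related Work.** Private sampling from many independent observations is studied in [24, 1], and private learning of Markov random fields from many observations in [26]. Our reduction to a single prior follows Le Cam's comparison of experiments [20]. The exponent $K/2$ arises much as it does in Dudley's approximation of convex bodies [11]. Conditioning on a perturbed statistic appears in [4, 3], and filtering high-leverage points before adding covariance-shaped noise appears in [7]. Our use of pseudo-likelihood follows the single-sample analyses of Ising models by Chatterjee [8] and Dagan *et al.* [10].

### 1.3 Organization of This Paper

Section 2 gives definitions and standard tools. Sections 3 and 4 present the two resamplers. Appendix A proves the lower bound, and Appendix B treats the models that need no edits. The remaining proofs are in Appendices C and D.

## 2. PRELIMINARIES

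A data space is a finite set $\mathcal X$ with a connected, symmetric neighbor relation. Its shortest-path distance is denoted by $d$. For *edge privacy*, two graphs on $[n]$ are neighbors if they differ in one vertex pair. For *node privacy*, they are neighbors if they differ only in pairs that contain one vertex.

**Definition 2.1** ([12]). *An algorithm $\mathcal A$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\Pr[\mathcal A(x)\in E]\le e^\epsilon\Pr[\mathcal A(x')\in E]$ for all neighbors $x,x'$ and all events $E$.*

Privacy is preserved by post-processing, and the parameters add under adaptive composition. The latter holds for countably many releases as well, by the monotone class theorem.

**Definition 2.2.** *For distributions $P,Q$ on $\mathcal X$, let $W(P,Q)$ be the minimum of $\mathbb E\,d(X,Y)$ over couplings of $X\sim P$ and $Y\sim Q$.*

By Kantorovich duality, $W(P,Q)$ is the maximum of $\mathbb E_Q\varphi-\mathbb E_P\varphi$ over 1-Lipschitz functions $\varphi$. We write $\mathcal A(P)$ for the distribution of $\mathcal A(X)$ when $X\sim P$.

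### 2.1 Noise Mechanisms

**Theorem 2.1** ([12, 14, 22, 23]). *The following releases are $\epsilon$-DP.*

1. *A vector of $\ell_1$-sensitivity $\Delta$, plus independent $\mathrm{Lap}(\Delta/\epsilon)$ noise in each coordinate.*
2. *A vector of $m$ 1-Lipschitz functions, plus noise $Z$ with density proportional to $e^{-\epsilon\|Z\|_\infty}$. Here $\mathbb E\|Z\|_\infty=m/\epsilon$. We call this the $\ell_\infty$ mechanism.*
3. *An item chosen with probability proportional to $\exp(\epsilon\cdot\mathrm{score}/(2\Delta))$, where each score has sensitivity $\Delta$.*
4. *The number $f(x)+\mathrm{Cauchy}(6\lambda(x)/\epsilon)$, provided that $|f(x)-f(x')|\le\lambda(x)$ and $|\ln\lambda(x)-\ln\lambda(x')|\le\epsilon/6$ for all neighbors $x,x'$.*

### 2.2 Models We Consider

**Definition 2.3.** *An exponential family with $K$ parameters and sensitivity $\Lambda$ consists of the distributions $P_\theta(x)\propto\mu(x)e^{\theta\cdot T(x)}$ for $\theta\in[-1,1]^K$, where $\mu$ is a nonzero measure on $\mathcal X$ and*
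$$\|T(x)-T(x')\|_\infty\le\Lambda\,d(x,x')\quad\text{for all }x,x'\text{ in the support of }\mu.$$

Any bounded box of parameters reduces to $[-1,1]^K$: absorb its center into $\mu$ and rescale $T$.

Let $f_H(G)$ be the number of copies of $H$ in $G$, not necessarily induced. Let $H_1,\dots,H_K$ be distinct nonempty graphs without isolated vertices.

**Definition 2.4.** *A dense model consists of the distributions $P_\theta(G)\propto e^{\theta\cdot T(G)}$ on $n$-vertex graphs, where $T_k=n^{2-|V(H_k)|}f_{H_k}$ and $\theta$ ranges over a fixed compact box $\Theta\subset\mathbb R^K$ with nonempty interior.*

This is the standard scaling [5, 9].

### 2.3 Asymptotics

The letters $C$ and $c$ denote positive constants that may change from line to line. For general families, they depend only on $K$. For dense models, they may also depend on $H_1,\dots,H_K$ and $\Theta$. The Euclidean norm is $|\cdot|$, and $a\pm b$ denotes a number within $b$ of $a$. Running times assume exact real arithmetic and sampling of standard noise distributions.

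## 3. RESAMPLING ARBITRARY EXPONENTIAL FAMILIES

In this section we state the main theorem and describe the algorithm behind it. The missing proofs are in Appendix C.

**Theorem 3.1.** *For every exponential family with $K$ parameters and sensitivity $\Lambda$, and every $\epsilon>0$, there is an $\epsilon$-DP algorithm $\mathcal A:\mathcal X\to\mathcal X$ such that*
$$W(\mathcal A(P_\theta),P_\theta)\le\frac{C}{\epsilon}\Big(1+\frac\Lambda\epsilon\Big)^{K/2}\qquad\text{for all }\theta\in[-1,1]^K.$$
*Moreover, given any vector $f$ of $m\ge1$ 1-Lipschitz functions, $\mathcal A$ can be chosen so that also*
$$\mathbb E\|f(\mathcal A(x))-f(x)\|_\infty\le Cm/\epsilon\qquad\text{for every }x\in\mathcal X.\tag{1}$$

Property (1) holds whether or not the data come from the model.

**Corollary 3.2.** *Let $\epsilon\le1$.*

1. *Every dense model has an $\epsilon$-edge-private resampler with error $O(\epsilon^{-K/2-1})$ edges.*
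2. *Let $T_k=f_{H_k}$, and let $\mu$ be supported on graphs in which each vertex lies in at most $\Lambda$ copies of each $H_k$. Then there is an $\epsilon$-node-private resampler whose error is $O_K((1+\Lambda/\epsilon)^{K/2}/\epsilon)$ rewired vertices. For connected $H_k$ and bounded degrees, this is independent of $n$.*

**Reduction to One Prior.** A *prior* is a finitely supported distribution $\pi$ on pairs $(\theta,\varphi)$, where $\varphi$ is 1-Lipschitz. We draw $(\theta,\varphi)\sim\pi$ and then $X\sim P_\theta$.

**Lemma 3.3.** *Suppose that for every prior there is an $\epsilon$-DP algorithm that satisfies (1) and has $\mathbb E[\varphi(\mathcal A(X))-\varphi(X)]\le b$. Then a single $\epsilon$-DP algorithm satisfies (1) and has $W(\mathcal A(P_\theta),P_\theta)\le b$ for all $\theta$.*

A prior may contain arbitrarily many tests $\varphi$, so we cannot answer them all. However, only their posterior average matters, and the posterior depends on $X$ only through $T(X)$. We show that few queries suffice to control this average.

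**Cells and Offsets.** Fix a prior. Put
$$L=\big\lceil\sqrt{1+\Lambda/\epsilon}\,\big\rceil,\qquad\vartheta=L\theta,\qquad t=T/L.$$
Each coordinate of $t$ is $\epsilon L$-Lipschitz on the support of $\mu$. Extend it to $\mathcal X$ with the same constant.

The *cell* of an outcome is the pair $(i,j)\in\mathbb Z^K\times\mathbb Z^K$ obtained by rounding $t(X)$ and $\vartheta$ to nearest integers. Let $w(i,j)$ be its probability. On each diagonal $\{(i,j):i+j=s\}$, fix a cell of largest probability. The *offset* $a(i,j)$ is the vector $a$ such that $(i+a,j-a)$ is the cell fixed on the diagonal of $(i,j)$.

**Lemma 3.4.** *For each $a\in\mathbb Z^K$, the random cell has offset $a$ with probability at most $e^{3K/2-|a|^2/4}$.*

A private estimate of $t(X)$ leaves about $L^{2K}$ plausible cells, which lie on about $L^K$ diagonals. Lemma 3.4 says that only a constant number of cells on each diagonal matter. This is the source of the exponent $K/2$.

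**Our Algorithm.** Let $\pi'(\vartheta,\varphi)$ be the prior probability of $(\vartheta,\varphi)$ divided by $\sum_x\mu(x)e^{\vartheta\cdot t(x)}$. For a cell with $w(i,j)>0$, let $\nu_{ij}$ be the distribution proportional to $\pi'(\vartheta,\varphi)e^{\vartheta\cdot i}$ on the pairs whose $\vartheta$ rounds to $j$. For a multi-index $\alpha\in\mathbb Z_{\ge0}^K$, define
$$q_{ij\alpha}(x)=\mathbb E_{\nu_{ij}}\big[(\vartheta-j)^\alpha\varphi(x)\big].$$
Each $q_{ij\alpha}$ is 1-Lipschitz. As usual, $\alpha!=\prod_k\alpha_k!$.

**Algorithm 1: Resampling Against a Fixed Prior**

*Input:* data set $x$.

1. Obtain $\tilde t$ by adding $\mathrm{Lap}(4KL)$ to each coordinate of $t(x)$.
2. Obtain $\tilde f$ from $f(x)$ by the $\ell_\infty$ mechanism with budget $\epsilon/4$.
3. For each integer $h\ge1$, let $I_h$ be the set of cells with $w(i,j)>0$, $\|a(i,j)\|_\infty\le h$ and $\|i+j-\tilde t\|_\infty\le hL$.
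4. For all $h$ and $\alpha$, let $Q_{h\alpha}=(q_{ij\alpha})_{(i,j)\in I_h}$. Obtain $\tilde Q_{h\alpha}$ from $Q_{h\alpha}(x)$ by the $\ell_\infty$ mechanism with budget $\epsilon h^{-2}2^{-\|\alpha\|_1-K-2}$.
5. **Return** a point $y\in\mathcal X$ that minimizes
$$\mathrm{Err}(y)=\frac{L^K}{m}\|f(y)-\tilde f\|_\infty+\sum_{h,\alpha}\frac{\|Q_{h\alpha}(y)-\tilde Q_{h\alpha}\|_\infty}{h^{2K+4}\,\alpha!}.$$

**Privacy and Error Analysis.** The next lemma, together with Lemma 3.3, proves Theorem 3.1.

**Lemma 3.5.** *Algorithm 1 is $\epsilon$-DP and satisfies (1). Its output $Y$ on input $X$ has $\mathbb E[\varphi(Y)-\varphi(X)]\le CL^K/\epsilon$. The constants do not depend on the prior.*

## 4. BOUNDING HIGHER-ORDER SENSITIVITY: DENSE MODELS

We now give an explicit edge-private algorithm for dense models. The missing proofs are in Appendix D.

**Theorem 4.1.** *Fix a dense model. There is a constant $C_0$ such that the following holds for all $\epsilon,\eta\in(0,\frac12]$ and $n\ge(\epsilon\eta)^{-C_0}$, with $r\le(\epsilon\eta)^{-O(K)}$.*

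1. *Algorithm 2 is $\epsilon$-DP and runs in time $n^{O(1)}$.*
2. *For every $\theta\in\Theta$, if $G\sim P_\theta$, then the graph $Y$ that Algorithm 3 generates from the summary can be coupled with $G'\sim P_\theta$ so that $\Pr[d(Y,G')>r]\le C\eta$.*
3. *Algorithm 3 uses $n^{O(r+1)}$ steps and samples from the model at known parameters.*

Throughout, $C_0$ is large enough that $n$ exceeds any required constant and the parameters $r$ and $1/\rho$ defined below are at most $n^{1/100}$.

**First- and Higher-order Sensitivity.** For a vertex pair $e$, let $\partial_eF(G)=F(G+e)-F(G-e)$. This does not depend on whether $e\in G$. Put $g_e=\partial_eT$.

Let $S$ be a set of pairs, and let $y$ be a graph with no edges in $S$. Define
$$\Sigma(y)=I+\sum_{e\notin S}g_e(y)g_e(y)^{\top},\qquad\|v\|_y=|\Sigma(y)^{-1/2}v|.$$
Subgraph counts are nearly collinear, and the matrix $\Sigma$ records how sensitive each of their linear combinations is. We call $\|g_e(y)\|_y$ the *leverage* of $e$. Note that $\|v\|_y\le|v|$.

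**Lemma 4.2.** *There is a symmetric nonnegative matrix $J$ such that, on all graphs, $|g_e|\le C$, $|\partial_fg_e|\le J_{ef}$, and*
$$\sum_fJ_{ef}\le C,\qquad\sum_fJ_{ef}^2\le\frac Cn,\qquad\|J\|_{\rm op}\le C,\qquad\sum_{e\notin S}\|g_e\|_y^2\le K.$$

Fix $\theta\in\Theta$. Let $y_e$ be the indicator of $e\in y$, and put
$$p_e=\frac1{1+\exp(-\theta\cdot g_e)},\qquad\mathcal LF=\sum_{e\notin S}(y_e-p_e)\,\partial_eF.$$
Call a positive function $w$ *flat* if $\sum_{e\notin S}(\partial_e\ln w)^2\le n^{-1/4}$ everywhere. The following is the key inequality.

**Lemma 4.3.** *Fix $S$ and a flat $w$. Let $y$ be drawn from the graphs with no edges in $S$, with probability proportional to $w(y)e^{\theta\cdot T(y)}$. Then every $\mathbb R^K$-valued polynomial $F$ of degree at most $b$ in the edge indicators satisfies*
$$\mathbb E\|\mathcal LF\|_y^2\le C_b\sum_{e\notin S}\mathbb E\|\partial_eF\|_y^2\qquad\text{and}\qquad\sum_{e\notin S}\mathbb E\|\partial_eF\|_y^2\le C_b\,\mathbb E\|F\|_y^2.$$

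The norm in this lemma depends on the random graph, and no mixing assumption is made.

**Our Algorithm and Privacy Analysis.** Algorithm 2 first sets aside a few pairs so that all remaining leverages are small. It can then release $T$ with noise that is small in the norm $\|\cdot\|_y$.

Put $\rho=\epsilon^{3/2}\eta^{5/2}$, and let $\mathcal N$ be a $\rho$-net of the unit sphere of $\mathbb R^K$ of size at most $(3/\rho)^K$. Set
$$m=\lceil\rho^{-2}\rceil,\qquad q=\lceil|\mathcal N|/(\rho\eta)\rceil,\qquad r=qm|\mathcal N|.$$
Cut each side of $\Theta$ into $n^3$ equal parts, and let $\Theta_n$ be the set of centers of the resulting boxes. The log-pseudo-likelihood is
$$\ell(\theta';y)=\sum_{e\notin S}\Big(y_e\,\theta'\cdot g_e(y)-\ln\big(1+\exp(\theta'\cdot g_e(y))\big)\Big).$$
By Lemma 4.2, its sensitivity in $y$ is at most a constant $\Delta$ for all $\theta'\in\Theta$.

**Algorithm 2: $\epsilon$-Differentially Private Summary**

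*Input:* graph $G$, parameters $\epsilon$ and $\eta$.

1. Start with an empty list $S$. Choose $j$ uniformly from $\{0,\dots,q-1\}$ and run $j$ phases. In each phase, for each $u\in\mathcal N$, repeat $m$ times: append to $S$ a pair $e\notin S$ chosen with probability proportional to $\exp(n^{1/4}|u\cdot g_e(G)|)$.
2. Let $y=G\setminus S$. For each $e\in S$, obtain $\tilde g_e$ by adding $\mathrm{Lap}(n^{-1/2})$ to each coordinate of $g_e(y)$.
3. Obtain $\hat B$ by adding $\mathrm{Lap}(n^{-1/4})$ to each entry of $\Sigma(y)^{1/2}$. Let $B=\hat B$ if all singular values of $\hat B$ are at least $1/2$, and $B=I$ otherwise.
4. Choose $\tilde\theta\in\Theta_n$ with probability proportional to $\exp(\epsilon\,\ell(\tilde\theta;y)/(6\Delta))$.
5. Let $\lambda=\rho+\max_{e\notin S}|B^{-1}g_e(y)|$. Obtain $\tilde t$ by adding $\mathrm{Cauchy}(18K\lambda/\epsilon)$ to each coordinate of $B^{-1}T(y)$.
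6. **Return** $z=(S,(\tilde g_e)_{e\in S},\hat B,\tilde\theta,\tilde t)$.

**Lemma 4.4.** *Algorithm 2 is $\epsilon$-DP. Step 1 alone is $Crn^{-3/4}$-DP.*

**Error/Time Analysis.** We need two facts about the summary.

**Lemma 4.5.** *For every $G$, with probability at least $1-C\eta$, every $e\notin S$ has $\|g_e(y)\|_y\le C\rho$.*

**Lemma 4.6.** *If $G\sim P_\theta$, then $\mathbb E|\Sigma(y)^{1/2}(\tilde\theta-\theta)|^2\le C/\epsilon$.*

Thus the uncertainty left in $\theta$ and the uncertainty left in $T$ are measured in dual norms, and their product is small. Consequently, all plausible parameters give nearly the same conditional distribution of $G\setminus S$. Algorithm 3 samples from it.

Let $\kappa(z\mid G)$ be the density of the summary, with respect to counting measure on its discrete parts and Lebesgue measure on the rest. It is an explicit product, computable in polynomial time, and it is at most $\bar\kappa=n^{K^2+K(r+1)}$. Put $R=(\epsilon\eta)^{-1/2}$ and
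$$\Theta_z=\{\theta'\in\Theta_n:|B^{\top}(\theta'-\tilde\theta)|\le R\}.$$
Let $\mathcal C_z$ be the set of graphs $G$ for which $y=G\setminus S$ satisfies
$$|B^{-1}T(y)-\tilde t|\le\eta/R\qquad\text{and}\qquad|g_e(y)-\tilde g_e|\le n^{-1/4}\ \text{ for all }e\in S.$$

**Algorithm 3: Generating a Graph from the Summary**

*Input:* summary $z$.

1. Repeat $n^{C_1(r+1)}$ times, where $C_1$ is a large constant: draw $\theta'$ uniformly from $\Theta_z$ and draw $Y\sim P_{\theta'}$. If $Y\in\mathcal C_z$, **return** $Y$ with probability $\kappa(z\mid Y)/\bar\kappa$.
2. If no graph was returned, **return** the empty graph.

When leverages are small to begin with, nothing has to be set aside.

**Theorem 4.7.** *In the setting of Theorem 4.1, replace Step 1 of Algorithm 2 by $S=\emptyset$, and use $r=0$ in Algorithm 3. The result is $\epsilon$-DP and uses $n^{O(1)}$ steps and model samples. For $G\sim P_\theta$, the total variation distance between its output and $P_\theta$ is at most*
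$$C\eta+P_\theta\big[\max_e\|g_e(G)\|_G>\rho\big].$$

## APPENDIX

## A. LOWER BOUND

**Theorem A.1.** *For every $K\ge1$, all sufficiently small $\epsilon$ and all sufficiently large $n$, there is an exponential family on $n$-vertex graphs, with $K$ parameters and edge sensitivity 1, such that every $\epsilon$-edge-private $\mathcal A$ has*
$$\sup_\theta W(\mathcal A(P_\theta),P_\theta)\ge c\,\epsilon^{-K/2-1}.$$

The graph will encode a set together with a pointer to one of its elements. The pointer is too short to be read privately, so a resampler must preserve most of the set.

*Proof.* Let $N=\lfloor1/(2K\epsilon)\rfloor$. Choose a constant $\gamma$ such that $\sum_{a\in\mathbb Z^K\setminus\{0\}}e^{-\gamma^2|a|^2/2}\le0.01$. Let $\Gamma$ be a subset of $\lceil\gamma\sqrt N\rceil\mathbb Z^K\cap[0,N]^K$ of even size $M=\Theta(\epsilon^{-K/2})$. Put $D=\lfloor M/(32\epsilon)\rfloor$. For small $\epsilon$, the Gilbert–Varshamov bound lets us encode the sets $b\subset\Gamma$ of size $M/2$ by $D$-bit strings at pairwise distance at least $D/4$.

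Reserve $K$ disjoint blocks of $N$ vertex pairs, and one more block of $D$ pairs. For $\tau\in b$, let $G(\tau,b)$ contain the first $\tau_k$ pairs of block $k$ for each $k$, the codeword of $b$ in the last block, and no other edges. Give this graph weight $\mu=e^{-|\tau|^2/(2N)}$, and give all other graphs weight zero. Let $T_k$ count the edges in block $k$.

Take $\theta=\tau_0/N$ with $\tau_0\in\Gamma$. The probability of the pointer $\tau$ is proportional to $e^{-|\tau-\tau_0|^2/(2N)}$, so $\tau=\tau_0$ with probability at least $0.99$. Given $\tau$, the set $b$ is uniform among the sets that contain $\tau$.

Suppose that $W(\mathcal A(P_\theta),P_\theta)\le D/800$ for all $\theta$. Decode the last block of the output to a nearest codeword, and call its set $b'$. With probability at least $0.99$, the output is at distance less than $D/8$ from the coupled true sample. Hence $\Pr[\tau_0\notin b']\le0.02$.

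Condition on the input having $\tau=\tau_0$, and then erase its first $K$ blocks. The erasure changes at most $1/(2\epsilon)$ edges, so now
$$\Pr[\tau_0\notin b']\le e^{1/2}\cdot0.02/0.99<0.05.$$
Average over $\tau_0$. When the input is just the codeword of a uniform $b$, we obtain $\mathbb E|b\setminus b'|\le0.05\cdot M/2$. By Markov's inequality, $|b\cap b'|\ge3M/8$ with probability at least $0.8$.

Finally, erase the codeword too. By privacy, the same event still has probability at least $0.8e^{-\epsilon D}\ge0.8e^{-M/32}$. But $b'$ is now independent of $b$, and Hoeffding's inequality for sampling without replacement bounds the probability by $e^{-M/16}$. This is a contradiction for $M\ge8$. ∎

## B. MODELS THAT NEED NO EDITS

**Theorem B.1.** *For a dense model, the algorithm of Theorem 4.7, with a suitable $\eta$, has the following guarantees, uniformly over $\theta\in\Theta$.*

1. *Suppose that every $H_k$ is an edge, a star or a triangle. There is $c>0$ such that, for $n^{-c}\le\epsilon\le1/2$, the output is within $O(n^{-c})$ of $P_\theta$ in total variation.*
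2. *Suppose that $\theta_k\ge0$ on $\Theta$ whenever $H_k$ has at least two edges. For fixed $\epsilon\le1/2$, the output is within $o(1)$ of $P_\theta$ in total variation.*

*Proof of Part 1.* Let $v\in\mathbb R^K$ be the coordinate vector of the triangle count, or $v=0$ if the model has no triangle term. If $e_1,e_2,e_3$ form a triangle, then $\partial_{e_1}\partial_{e_2}\partial_{e_3}T=v/n$. Apply the second inequality of Lemma 4.3 twice, with $S=\emptyset$ and $w=1$:
$$cn\,\mathbb E\|v\|_G^2\le\sum_{e_1,e_2,e_3}\mathbb E\|\partial_{e_1}\partial_{e_2}\partial_{e_3}T\|_G^2\le C\sum_e\mathbb E\|g_e\|_G^2\le C.$$

Up to $O(1/n)$, each edge or star coordinate of $g_{ij}$ is a function of the degree of $i$ plus the same function of the degree of $j$. The triangle coordinate lies in $[0,1]$. So for distinct $i,j,k,l$,
$$\|g_{ij}-g_{ik}-g_{jl}+g_{kl}\|_G\le2\|v\|_G+C/n.$$
Average over $k$ and $l$, and use $\sum_e\|g_e\|_G^2\le K$. This gives $\|g_{ij}\|_G\le2\|v\|_G+Cn^{-1/2}$ for all $i,j$. Hence the maximum leverage exceeds $\rho$ with probability at most $C/(n\rho^2)$. Apply Theorem 4.7 with $\eta=n^{-c}$ for a small $c$. ∎

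*Proof of Part 2.* We show that $\max_{e,f}|g_e-g_f|\to0$ in probability, uniformly in $\theta$. Since the smallest leverage is $O(1/n)$, the largest then tends to zero as well. Theorem 4.7, with $\eta$ tending to zero slowly, completes the proof. By compactness, it suffices to consider a sequence $\theta_n\to\theta$.

Let $m_k$ be the number of edges of $H_k$, let $\beta_k=\theta_k/|\mathrm{Aut}(H_k)|$, and let $h$ be the binary entropy in nats. Define
$$\Phi(p)=\sum_k\beta_kp^{m_k}+\tfrac12h(p).$$
We use the following result of Chatterjee and Diaconis [9, Theorems 3.2, 4.1 and 4.2]. Under our sign condition, the set $U$ of maximizers of $\Phi$ is finite. Moreover, let $G$ have probability proportional to $\exp(n^2\sum_k\beta_kt(H_k,G))$, where $t$ is the homomorphism density. Then for each $\delta>0$, with probability $1-e^{-\Omega(n^2)}$, the graph $G$ is within cut distance $\delta$ of a constant $p\in U$. The exponent in that model differs from $\theta_n\cdot T$ by $o(n^2)$, so the same holds under $P_{\theta_n}$.

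We also use the standard counting lemma. In a graph within cut distance $O(\delta)$ of $p$, the number of homomorphisms from a fixed graph $F$ that send each vertex $a$ into a given set $A_a$ is $p^{|E(F)|}\prod_a|A_a|+O(\delta n^{|V(F)|})$.

Fix vertices $i,j$. Condition on the graph induced by the other vertices, and suppose it is within cut distance $2\delta$ of $p\in U$. Let $\nu$ be the empirical distribution on $\{0,1\}^2$ of the adjacencies of those vertices to $i$ and $j$. Let $s_1,s_2$ be its marginal means. By the counting lemma, the conditional probability of $\nu$ is proportional to
$$\exp\Big(n\big[V(s_1)+V(s_2)+\mathrm{Ent}(\nu)+O(\delta)+o(1)\big]\Big),$$
where $\mathrm{Ent}$ is the entropy and
$$V(s)=\sum_k\beta_k\sum_{a\in V(H_k)}s^{\deg a}\,p^{m_k-\deg a}.$$

The weighted AM–GM inequality gives $s^dp^{m-d}\le\frac dms^m+(1-\frac dm)p^m$, with equality when $d=m=1$. The degrees of $H_k$ sum to $2m_k$. Therefore
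$$V(s)+h(s)-V(p)-h(p)\le2\big(\Phi(s)-\Phi(p)\big)\le0.$$
For $s\ne p$, the first inequality is strict if some $H_k$ with $m_k\ge2$ has $\beta_k>0$. Otherwise $\Phi$ is strictly concave, and the second is strict. Also, $\mathrm{Ent}(\nu)\le h(s_1)+h(s_2)$, with equality only for product distributions. So $V(s_1)+V(s_2)+\mathrm{Ent}(\nu)$ has the unique maximizer $\mathrm{Bernoulli}(p)^{\otimes2}$.

It follows that, for each $\gamma>0$ and all small enough $\delta$, the distribution $\nu$ is within $\gamma$ of this maximizer with probability $1-e^{-\Omega(n)}$. In that case the counting lemma shows that coordinate $k$ of $g_{ij}$ equals
$$2m_kp^{m_k-1}/|\mathrm{Aut}(H_k)|+O(\gamma+\delta)+o(1).$$
Take a union bound over $i$, $j$ and $p\in U$, and let $\gamma,\delta\to0$. ∎

## C. MISSING PROOFS FROM SECTION 3

*Proof of Corollary 3.2.* In a dense model, a pair lies in $O(n^{|V(H_k)|-2})$ copies of $H_k$, so $\Lambda=O(1)$. For Part 2, take two graphs in the support at node distance $d$. They agree after $d$ vertices are deleted, and this deletion removes between $0$ and $\Lambda d$ copies of $H_k$ from each. So the sensitivity is $\Lambda$. In both cases, apply Theorem 3.1. ∎

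*Proof of Lemma 3.3.* The $\epsilon$-DP algorithms from $\mathcal X$ to $\mathcal X$ that satisfy (1) form a compact convex set of stochastic matrices. For each pair $(\theta,\varphi)$, the loss $\mathbb E[\varphi(\mathcal A(X))-\varphi(X)]$ is affine in the matrix. By the minimax theorem, for any finite set of pairs, some matrix has loss at most $b$ on all of them. By compactness, one matrix has loss at most $b$ on every pair. Kantorovich duality gives the claim. ∎

*Proof of Lemma 3.4.* The joint probability of $(\vartheta,\varphi,x)$ is $\pi'(\vartheta,\varphi)\mu(x)e^{\vartheta\cdot t(x)}$. Take an outcome $(\vartheta,\varphi,x)$ in cell $(i,j)$ and an outcome $(\vartheta',\varphi',x')$ in cell $(i+a,j-a)$. Exchanging $(\vartheta,\varphi)$ with $(\vartheta',\varphi')$ is a bijection onto the pairs of outcomes in cells $(i,j-a)$ and $(i+a,j)$. The product of the two probabilities before the exchange, divided by the product after it, is
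$$\exp\big((\vartheta-\vartheta')\cdot(t(x)-t(x'))\big).$$
Coordinate $k$ contributes to the exponent
$$(a_k\pm1)(-a_k\pm1)\le-a_k^2+2|a_k|+1\le3-a_k^2/2.$$
If $a=a(i,j)$, then $w(i,j)\le w(i+a,j-a)$, and so
$$w(i,j)^2\le w(i,j)\,w(i+a,j-a)\le e^{3K-|a|^2/2}\,w(i,j-a)\,w(i+a,j).$$
Take square roots and sum over the cells with offset $a$. The lemma follows because $\sum_{i,j}\sqrt{w(i,j-a)w(i+a,j)}\le1$ by Cauchy–Schwarz. ∎

*Proof of Lemma 3.5.* The $\ell_1$-sensitivity of $t$ is at most $K\epsilon L$, so Steps 1 and 2 each spend $\epsilon/4$. The budgets in Step 4 sum to $\pi^2\epsilon/24<\epsilon/2$. This proves privacy.

A cell is determined by its diagonal and its offset. Hence
$$|I_h|\le(2h+1)^K(2hL+1)^K\le(9h^2L)^K.$$
For every input $x$ and every value of $\tilde t$, Theorem 2.1 now gives
$$\mathbb E[\mathrm{Err}(x)\mid\tilde t]\le\frac{4L^K}\epsilon+\frac{2^{K+2}(9L)^K}{\epsilon}\sum_h\frac1{h^2}\sum_\alpha\frac{2^{\|\alpha\|_1}}{\alpha!}\le\frac{CL^K}\epsilon.\tag{2}$$
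Since $\mathrm{Err}(Y)\le\mathrm{Err}(x)$, the triangle inequality gives $\|f(Y)-f(x)\|_\infty\le2mL^{-K}\mathrm{Err}(x)$. This proves (1).

Now let the input be $X$. Condition on $X=x$, on the cell $(i,j)$, and on all the randomness of the algorithm. Put $u=t(x)-i$. The conditional distribution of $(\vartheta,\varphi)$ is proportional to $\nu_{ij}\,e^{(\vartheta-j)\cdot u}$. All coordinates of $u$ and of $\vartheta-j$ lie in $[-\frac12,\frac12]$, so the normalizing constant is at least $e^{-K/4}$. Expanding the exponential, we see that the conditional expectation of $\varphi(Y)-\varphi(x)$ is at most
$$e^{K/4}\sum_\alpha\frac{|q_{ij\alpha}(Y)-q_{ij\alpha}(x)|}{\alpha!}\le2e^{K/4}\,h_*^{2K+4}\,\mathrm{Err}(x),$$
where $h_*$ is the least $h$ with $(i,j)\in I_h$.

The value $h_*$ is determined by $(\vartheta,X,\tilde t)$. So (2) gives
$$\mathbb E[\varphi(Y)-\varphi(X)]\le\frac{CL^K}\epsilon\,\mathbb E\,h_*^{2K+4}.$$
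Finally, $\|j\|_\infty\le L$ implies
$$h_*\le3+\|a(i,j)\|_\infty+\|t(X)-\tilde t\|_\infty/L.$$
By Lemma 3.4 and the Laplace tail bound, $\mathbb E\,h_*^{2K+4}\le C$. ∎

## D. MISSING PROOFS FROM SECTION 4

*Proof of Lemma 4.2.* A set of pairs that spans $v$ vertices lies in $O(n^{|V(H_k)|-v})$ copies of $H_k$. So $|g_e|\le C$, and we may take $J_{ee}=0$, $J_{ef}=C/n$ for pairs that share a vertex, and $J_{ef}=C/n^2$ for disjoint pairs. The two row bounds follow by counting. The operator norm of a symmetric nonnegative matrix is at most its largest row sum. The last sum equals $\mathrm{tr}(I-\Sigma^{-1})\le K$. ∎

*Proof of Lemma 4.3.* We move the weight $w$ from the measure into the norm. In this proof, all pairs lie outside $S$, and $\mathbb E$ refers to the distribution proportional to $e^{\theta\cdot T(y)}$. Put $\langle u,v\rangle_y=w(y)\,u^{\top}\Sigma(y)^{-1}v$, and let $\|\cdot\|$ be the associated norm at $y$. Define
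$$N(F)=\mathbb E\|F\|^2,\qquad D(F)=\sum_eN(\partial_eF).$$
We must show that $N(\mathcal LF)\le C_bD(F)$ and $D(F)\le C_bN(F)$.

*The inner product varies slowly.* Let $y^e$ be $y$ with $e$ flipped, and let $s_f=|\Sigma^{-1/2}g_f|$. Flipping $e$ moves each $g_f$ by at most $J_{ef}$. Since $\Sigma\succeq I$,
$$\big\|\Sigma(y)^{-1/2}\,\Sigma(y^e)\,\Sigma(y)^{-1/2}-I\big\|_{\rm op}\le2\sum_fJ_{ef}s_f+C/n.$$
Consequently $|\langle u,v\rangle_{y^e}-\langle u,v\rangle_y|\le\omega_e\|u\|\|v\|$, where
$$\omega_e=C\Big(\sum_fJ_{ef}s_f+\frac1n+|\partial_e\ln w|\Big).$$
By Lemma 4.2 and flatness, $\sum_e\omega_e^2\le C$ and $\max_e\omega_e\le Cn^{-1/8}$.

*Summation by parts.* Given the other indicators, $y_e$ is Bernoulli with mean $p_e$. So every function $\psi$ satisfies $\mathbb E[(y_e-p_e)\psi]=\mathbb E[\sigma_e\partial_e\psi]$, where $\sigma_e=p_e(1-p_e)\in[c,\frac14]$. Take $\psi=\langle F',\partial_eF\rangle$ for an arbitrary $\mathbb R^K$-valued function $F'$. Since $\partial_eF$ does not depend on $y_e$,
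$$|\partial_e\psi-\langle\partial_eF',\partial_eF\rangle|\le\omega_e\big(\|F'\|+\|\partial_eF'\|\big)\|\partial_eF\|.$$
Sum over $e$ and apply Cauchy–Schwarz:
$$\Big|\mathbb E\langle F',\mathcal LF\rangle-\sum_e\mathbb E\,\sigma_e\langle\partial_eF',\partial_eF\rangle\Big|\le C\sqrt{N(F')D(F)}+Cn^{-1/8}\sqrt{D(F')D(F)}.\tag{3}$$

*Induction on the degree.* Both claims are trivial for $b=0$. Suppose they hold for degree $b-1$, and hence for every $\partial_eF$. The product rule gives
$$\partial_e\mathcal LF=\partial_eF+\mathcal L\partial_eF-\sum_{f\ne e}(\partial_ep_f)\,(\partial_fF)(y^e).$$
The last sum has norm at most $C\sum_fJ_{ef}(\|\partial_fF\|+\|\partial_e\partial_fF\|)$. By Lemma 4.2 and the induction hypothesis,
$$D(\mathcal LF)\le C\,D(F)+C\sum_e\big(N(\mathcal L\partial_eF)+D(\partial_eF)\big)\le C_bD(F).$$
Now (3) with $F'=\mathcal LF$ gives $N(\mathcal LF)\le C_bD(F)+C\sqrt{N(\mathcal LF)D(F)}$. This implies the first claim. With $F'=F$, it gives
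$$c\,D(F)\le\sqrt{N(F)N(\mathcal LF)}+C\sqrt{N(F)D(F)}+Cn^{-1/8}D(F).$$
Absorb the last term into the left side and use the first claim. This gives $D(F)\le C_bN(F)$. ∎

*Proof of Lemma 4.4.* Flipping a pair changes each exponent in Step 1 by at most $Cn^{-3/4}$. There are at most $r$ picks, so this step is $Crn^{-3/4}$-DP.

Fix $S$. Neighboring inputs give equal or neighboring graphs $y$. The vector in Step 2 has $\ell_1$-sensitivity at most $Cr/n$, so that step is $Crn^{-1/2}$-DP.

For Step 3, write $\Sigma=A^{\top}A$, where the rows of $A$ are the vectors $g_e$ for $e\notin S$ and the rows of $I$. A flip changes $A$ by at most $Cn^{-1/2}$ in Frobenius norm. The Araki–Yamagami inequality [2] states that
$$\big\|(A^{\top}A)^{1/2}-(A'^{\top}A')^{1/2}\big\|_F\le\sqrt2\,\|A-A'\|_F.$$
So Step 3 is $Cn^{-1/4}$-DP. Together, Steps 1–3 spend at most $\epsilon/3$.

Step 4 spends $\epsilon/3$. In Step 5, with $B$ fixed, $\lambda$ bounds the local sensitivity of each coordinate of $B^{-1}T(y)$. Since $\|B^{-1}\|_{\rm op}\le2$, a flip changes $\ln\lambda$ by at most $C/(n\rho)\le\epsilon/(18K)$. By Theorem 2.1, each coordinate spends $\epsilon/(3K)$. ∎

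*Proof of Lemma 4.5.* Imagine running all $q$ phases before choosing $j$. Let $S_j$ be the list after $j$ phases. With probability at least $1-rn^2\exp(-n^{1/4}\rho)\ge1-\eta$, every pick has $|u\cdot g_e(G)|$ within $\rho$ of the largest available value. Assume this event.

For $u\in\mathcal N$, the sequence $a_j(u)=\max_{e\notin S_j}|u\cdot g_e(G)|$ is nonincreasing and lies in $[0,C]$. So at most $C|\mathcal N|/\rho$ indices $j$ have $a_j(u)-a_{j+1}(u)>\rho$ for some $u$. The chosen $j$ avoids them with probability at least $1-C\eta$. In that case, the $m$ pairs picked for $u$ in phase $j+1$ lie outside $S=S_j$ and have value at least $a_j(u)-2\rho$.

We have $|g_e(y)-g_e(G)|\le Cr/n\le\rho$, and $\mathcal N$ is a $\rho$-net. Hence, for every unit vector $u$, there are $m$ pairs $f\notin S$ with
$$|u\cdot g_f(y)|\ge\max_{e\notin S}|u\cdot g_e(y)|-C\rho.$$
The squares of these $m$ values sum to at most $|\Sigma^{1/2}u|^2$. So every $e\notin S$ satisfies
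$$|u\cdot g_e(y)|\le C\rho+m^{-1/2}|\Sigma^{1/2}u|\le C\rho\,|\Sigma^{1/2}u|.$$
By duality, $\|g_e(y)\|_y\le C\rho$. ∎

*Proof of Lemma 4.6.* Let $\kappa_1(S\mid G)$ be the probability that Step 1 produces the list $S$. Given $S$, the graph $y$ has probability proportional to $w(y)e^{\theta\cdot T(y)}$, where
$$w(y)=\sum_{x\subseteq S}e^{\theta\cdot(T(y\cup x)-T(y))}\,\kappa_1(S\mid y\cup x).$$

We check that $w$ is flat. Flip a pair $f\notin S$. The exponent of each summand changes by at most $C\sum_{e\in S}J_{ef}$. The log-probability of the pick that chose $e$ changes by at most $Cn^{1/4}(J_{ef}+\sum_{e'}\pi_{e'}J_{e'f})$, where $\pi$ is the distribution of that pick on input $y\cup x$. This distribution is within a factor of 2 of the one on input $y$. Therefore
$$|\partial_f\ln w(y)|\le Cn^{1/4}\sum_e\beta_eJ_{ef},$$
where the numbers $\beta_e\ge0$ do not depend on $f$ and sum to at most $2r$. By Lemma 4.2 and the triangle inequality, $\sum_f(\partial_f\ln w)^2\le Cr^2n^{-1/2}\le n^{-1/4}$.

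Since $\nabla\ell(\theta;y)=\mathcal LT$, Lemmas 4.2 and 4.3 give
$$\mathbb E\|\nabla\ell(\theta;y)\|_y^2\le C.\tag{4}$$

Next we bound the loss in Step 4, as in [16]. Fix $y$. Let $\psi=\max_\Theta\ell-\ell$, which is convex, and let $Z(s)=\int_\Theta e^{-s\psi}$. Shrinking $\Theta$ towards a zero of $\psi$ shows that $s^KZ(s)$ is nondecreasing. So the mean of $\psi$ under the density proportional to $e^{-s\psi}$ is $-Z'(s)/Z(s)\le K/s$. On each box of the grid, $\psi$ varies by $O(1/n)$. Taking $s=\epsilon/(6\Delta)$, we get
$$\mathbb E\,\psi(\tilde\theta)\le C/\epsilon.\tag{5}$$

Finally, $-\nabla^2\ell\succeq c(\Sigma-I)$ on $\Theta$. For $u=\tilde\theta-\theta$, Taylor's theorem gives
$$c\big(|\Sigma^{1/2}u|^2-|u|^2\big)\le\psi(\tilde\theta)+\|\nabla\ell(\theta;y)\|_y\,|\Sigma^{1/2}u|.$$
Since $|u|\le C$, the lemma follows from (4) and (5). ∎

*Proof of Theorem 4.1.* Privacy is Lemma 4.4, and the time bounds follow from the descriptions of the algorithms. It remains to prove Part 2. Since $|T|\le Cn^2$, moving $\theta$ to a nearest point of $\Theta_n$ changes $P_\theta$ by $O(1/n)$ in total variation. So assume that $\theta\in\Theta_n$.

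*The truth is consistent with the summary.* With probability $1-C\eta$, each noise vector in Step 2 has length at most $n^{-1/4}$, and the noise in Step 3 has operator norm at most $1/4$. Since $\Sigma\succeq I$, we then have $B=\hat B$ and
$$|B^{-1}v|\le\tfrac43\|v\|_y,\qquad|B^{\top}u|\le\tfrac54|\Sigma^{1/2}u|\qquad\text{for all }u,v.$$
By Lemma 4.5, $\lambda\le C\rho$ with probability $1-C\eta$. In that case, the Cauchy noise has length more than $\eta/R$ with probability at most $C\rho R/(\epsilon\eta)=C\eta$. By Lemma 4.6 and Markov's inequality, $|\Sigma^{1/2}(\tilde\theta-\theta)|>\frac45R$ with probability at most $C\eta$. Altogether,
$$\Pr[G\in\mathcal C_z\text{ and }\theta\in\Theta_z]\ge1-C\eta.\tag{6}$$

*Plausible parameters agree.* Fix $z$ with $\mathcal C_z\ne\emptyset$. For $\theta'\in\Theta_z$, let $Q_{z,\theta'}$ be the distribution on $\mathcal C_z$ proportional to $P_{\theta'}(G)\kappa(z\mid G)$. Write a graph of $\mathcal C_z$ as $y\cup x$, with $x\subseteq S$ and $y$ disjoint from $S$. Membership in $\mathcal C_z$ depends only on $y$, and so do Steps 2–5. By Lemmas 4.2 and 4.4 and the definitions of $\mathcal C_z$ and $\Theta_z$,
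$$\begin{aligned}\ln\kappa(z\mid y\cup x)&=\ln\kappa(z\mid y)\pm Cr^2n^{-3/4},\\ \theta'\cdot T(y\cup x)&=\theta'\cdot T(y)+\sum_{e\in x}\theta'\cdot\tilde g_e\pm Crn^{-1/4},\\ \theta'\cdot T(y)&=\tilde\theta\cdot T(y)+(\theta'-\tilde\theta)\cdot B\tilde t\pm\eta.\end{aligned}$$
Each error is at most $\eta$. Summing over $x$, the probability of $y$ under $Q_{z,\theta'}$ is
$$e^{\pm3\eta}\,e^{\tilde\theta\cdot T(y)}\,\kappa(z\mid y)$$
times a factor that does not depend on $y$. Hence the distributions of $y$ under the measures $Q_{z,\theta'}$, for $\theta'\in\Theta_z$, are within $C\eta$ of one another in total variation.

*Algorithm 3 accepts.* Let $A(z)=\sum_{G\in\mathcal C_z}P_\theta(G)\kappa(z\mid G)$. On the events used for (6), all real coordinates of $z$ have absolute value at most $n^3$. Such summaries form a set $\mathcal Z$ of measure $M\le n^{C(r+1)}$. Integrating $A$ gives
$$\Pr[z\in\mathcal Z,\ G\in\mathcal C_z,\ A(z)<\eta/M]\le\eta.$$
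If $\theta\in\Theta_z$ and $A(z)\ge\eta/M$, each trial accepts with probability at least $\eta/(M|\Theta_n|\bar\kappa)\ge n^{-C(r+1)}$. So for large $C_1$, some trial accepts with probability $1-C\eta$ overall.

*The coupling.* Given $z$ and $G\in\mathcal C_z$, the input has distribution $Q_{z,\theta}$. Given $z$ and acceptance, $Y$ is drawn from a mixture of the $Q_{z,\theta'}$ with $\theta'\in\Theta_z$. By the three preceding steps, the conditional distributions of $G\setminus S$ and $Y\setminus S$ given $z$ have expected total variation distance at most $C\eta$.

For each $z$, draw $G'$ from the conditional distribution of $G$ given $z$, coupled with $Y$ so that $G'\setminus S=Y\setminus S$ as often as possible. Then $G'\sim P_\theta$. With probability $1-C\eta$, the graphs $G'$ and $Y$ differ only on $S$, which has at most $r$ pairs. ∎

*Proof of Theorem 4.7.* Repeat the preceding proof with $S=\emptyset$. Lemma 4.6 holds with $w=1$, and the event $\max_e\|g_e(G)\|_G\le\rho$ replaces Lemma 4.5. Agreement outside $S$ now means that $G'=Y$. ∎
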